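# The minimax rate for testing the envelope dimension in reduced-rank regression with many responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every envelope method requires a choice of the envelope dimension. In this work, we determine how many observations this choice requires. Consider a Gaussian linear model with $r$ responses and an unknown, well-conditioned error covariance matrix, in which $d$ singular values of the coefficient matrix reach the noise level. We prove that the hypothesis of envelope dimension at most $u$ can be tested against all models at distance $\delta$ from it if and only if
$$n\gtrsim \delta^{-2}\,r^{\,1-\frac{1}{2(u-d+1)}}.$$
For fixed $u$ and a fixed number of predictors, this holds for every ratio of $r$ to $n$, without logarithmic factors or eigengap conditions. A single test, which involves no Grassmannian optimization, attains the rate for all $d$ and $\delta$. The usual likelihood-ratio test can miss it by a power of $r$. When $n$ is a power of $r$ below one, we also find the exact largest dimension that a rotation-invariant procedure can certify.

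*Keywords:* Dimension selection, Envelope model, High dimension, Minimax testing, Reduced-rank regression

*2020 MSC:* Primary 62H15, 62C20, Secondary 62J05

## 1. Introduction

We study the multivariate regression
$$Y=\beta X+\varepsilon, \tag{1}$$
in which $Y\in\mathbb R^{r\times n}$ holds the responses, $X\in\mathbb R^{p\times n}$ is a fixed design, and the columns of $\varepsilon$ are independent $N_r(0,\Sigma)$ vectors. Both $\beta\in\mathbb R^{r\times p}$ and $\Sigma$ are unknown.

### 1.1. Notation and definitions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm, and $\langle A,B\rangle=\mathrm{tr}(A^*B)$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and
$$\tau_u(A)=\sum_{j>u}\sigma_j^2(A).$$
Thus $\tau_u(A)^{1/2}$ is the Frobenius distance from $A$ to the operators of rank at most $u$. The orthogonal projection onto a subspace $\xi$ is $P_\xi$, and $Q_\xi=I-P_\xi$. Also, $[A,B]=AB-BA$, and $A-z$ stands for $A-zI$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

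### 1.2. Review of envelope models

The envelope $\xi_\Sigma(\mathcal B)$ of Cook et al. [5] is the smallest $\Sigma$-invariant subspace containing $\mathcal B=\mathrm{span}(\beta)$. It is spanned by the columns of $\beta,\Sigma\beta,\Sigma^2\beta,\ldots$. We consider the hypothesis
$$H_u:\ \dim\xi_\Sigma(\mathcal B)\le u,$$
and measure departures from it by
$$\Delta_u^2(\beta,\Sigma)=\min_{\xi\subseteq\mathbb R^r,\ \dim\xi\le u}\big\{\|Q_\xi\beta\|_F^2+\|Q_\xi\Sigma P_\xi\|_F^2\big\}. \tag{2}$$
This equals the minimum of $\|\beta-\beta'\|_F^2+\frac12\|\Sigma-\Sigma'\|_F^2$ over all $(\beta',\Sigma')$ satisfying $H_u$.

For fixed $r$, the likelihood-ratio test (LRT) of $H_u$ uses a chi-squared distribution with $p(r-u)$ degrees of freedom [5]; see also Schott [16]. Zhang and Mai [19] proved consistency of information criteria, and Eck and Cook [7] accounted for the variability of the selected dimension. Cook et al. [4] combined envelopes with a rank constraint on $\beta$.

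Su et al. [17] and Guo et al. [9] developed sparse envelope methods for many responses, with theory that takes the dimension as given. In one of their examples, Guo et al. choose rank 3 and envelope dimension 4 by cross-validation, with 227 responses and 89 observations. This raises the question of when data can show that the envelope dimension exceeds the rank, and by how much. To our knowledge, no optimal rate has been available for this problem when $r$ grows.

### 1.3. Review of related methods

For $u=0$, the problem is signal detection, and $n\delta^2\asymp\sqrt r$ is the classical boundary (Bai and Saranadasa [1], Ingster and Suslina [11]). Kong and Valiant [12, 13] estimated spectral moments, including forms $\beta^T\Sigma^j\beta$, from fewer observations than dimensions. They also gave lower bounds for estimating the unexplained variance. Our construction for large $r/n$ uses unbiased products of their type.

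Lower bounds by moment matching appear in Lepski et al. [14]. Rates that deteriorate with the number of components are familiar in finite mixtures (Heinrich and Kahn [10], Wu and Yang [18]).

In control theory, (2) is a distance to uncontrollability. Boley and Lu [3] bounded such distances through gaps between singular values, and Gahinet and Laub [8] related them to Riccati equations. Both ideas enter Lemma 2 below. Our resolvent calculations use Gaussian integration by parts and the Poincaré inequality, as in Pastur and Shcherbina [15].

Here we find the minimax rate for testing $H_u$ for every ratio of $r$ to $n$. The degrees of freedom of the LRT suggest the boundary $n\delta^2\asymp\sqrt r$, but this is correct only when $u=d$. Each further dimension raises the exponent of $r$, from $1/2$ to $3/4$, $5/6$, and so on. Section 2 presents the test and the main theorems, Section 3 treats the selection of $u$, and the Appendix contains the proofs.

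## 2. A test for the envelope dimension and its properties

Fix $p\ge1$, $u\ge0$, $\kappa>1$ and $\alpha\in(0,1/3)$, and let $n\ge3(p+u+1)$. Positive constants $c,C$ may depend on $(p,u,\kappa,\alpha)$ and may change between occurrences. We work under two regularity conditions:

(A1) The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$;

(A2) The eigenvalues of $XX^T/n$ lie in $[\kappa^{-1},\kappa]$.

The test compares two independent random operators whose common mean has rank at most the envelope dimension.

**Algorithm:**

(a) Choose an orthogonal matrix $O$ with $XO=(XX^T/3)^{1/2}(I_p,I_p,I_p,0)$. Multiply each of the first three blocks of $p$ columns of $YO$ on the right by $(XX^T/3)^{-1/2}$. This gives three unbiased estimators of $\beta$.

(b) From the other columns of $YO$, form $3(u+1)$ uncentered sample covariance matrices on disjoint groups of size $\nu=\lfloor(n-3p)/(3u+3)\rfloor$. We now have three independent copies of $(B,S_1,\ldots,S_{u+1})$, where $B$ estimates $\beta$. Write $(B_0,S_0)$ for $(B,S_1)$ in the first copy, and put $\eta=12\kappa\sqrt{r/\nu}$.

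(c) If $\eta\ge1$, let $D=(\eta^2I+B_0^TB_0)^{-1/2}$ and
$$\hat K=\big(BD,\ \eta^{-1}S_1BD,\ \ldots,\ \eta^{-(u+1)}S_{u+1}\cdots S_1BD\big). \tag{3}$$

(d) If $\eta<1$, put, for $x\in\mathbb R$,
$$D(x)=\big[I+B_0^T\{(S_0-x)^2+\eta^2\}^{-1}B_0\big]^{-1/2},\qquad \hat V(x)=(S_1-x-\mathrm i\eta)^{-1}BD(x),$$
and define $\hat K:L^2(\mathbb R;\mathbb C^p)\to\mathbb C^r$ by
$$\hat Kf=\eta^{-1/2}\int\hat V(x)f(x)\,dx. \tag{4}$$

(e) Compute $\hat K_1$ and $\hat K_2$ from the second and third copies. Reject $H_u$ if
$$T_u=\inf_P\ \mathrm{Re}\,\langle\hat K_1(I-P),\hat K_2(I-P)\rangle>C_1r^{-1/2}.$$
Here $P$ ranges over orthogonal projections of rank at most $u$, and $C_1$ is the constant from Lemma 1.

The statistic $T_u$ is the trace of $(\hat K_1^*\hat K_2+\hat K_2^*\hat K_1)/2$ after removal of its $u$ largest positive eigenvalues. This operator has rank at most $2r$. Hence only one-dimensional integrals and a matrix eigenvalue problem are needed.

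### 2.1. Case when r and n are arbitrary

For $1\le d\le p$, let $\Theta_d$ be the set of pairs $(\beta,\Sigma)$ that satisfy (A1) and $\sigma_d(\beta)\ge\sqrt{r/n}$. The threshold is the order of the error of the least-squares estimator. Let $\Theta_0$ be the set of all pairs satisfying (A1). No upper bound is placed on $\beta$.

**Theorem 1.** *Under (A2), there are constants $c,C,r_0$ such that the following hold for all $r\ge r_0$, $0\le d\le\min(p,u)$ and $0<\delta\le c$.*

*(a) The test has level at most $\alpha$ over all pairs in $\Theta_0$ satisfying $H_u$. If*
$$n\delta^2\ge C\,r^{1-\frac1{2(u-d+1)}},$$
*its power is at least $1-\alpha$ at every pair in $\Theta_d$ with $\Delta_u\ge\delta$.*

*(b) If*
$$n\delta^2\le c\,r^{1-\frac1{2(u-d+1)}},$$
*then every test of $H_u$ with level $\alpha$ over $\Theta_d$ has power at most $2\alpha$ at some pair in $\Theta_d$ with $\Delta_u\ge\delta$ and envelope dimension $u+1$.*

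**Remark 1:** The pairs used for (b) have rank at most $\max(d,1)$ and a known set of active predictors. The lower bound therefore also applies to the sparse reduced-rank envelope model of [9]. Conversely, if a fixed number of predictors among many are active, the test can be applied after variable selection. Its error probabilities then increase by at most the probability of selecting the wrong set.

The next result concerns the standard test.

**Proposition 1.** *Assume (A2), and let $u\ge2p$, $r\to\infty$, $r/n\to0$ and $\|\Sigma-I\|=o(\sqrt{r/n})$. For any sequence of coefficient matrices, the LRT of $H_u$ with its $\chi^2_{p(r-u)}$ critical value rejects with probability tending to zero.*

The alternatives constructed for Theorem 1(b) have $\|\Sigma-I\|\le C\delta$. Hence, in the setting of Proposition 1, the LRT has no uniform power when $n\delta^2=o(r)$.

### 2.2. Case when r exceeds n

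Theorem 1 describes the least favorable alternatives. When $r\ge n$, the same exponents govern each individual regression with bounded coefficients.

Let $\mathcal K_m=(\beta,\Sigma\beta,\ldots,\Sigma^m\beta)$. Put $\xi_0=\{0\}$ and $\xi_m=\mathrm{span}(\mathcal K_{m-1})$ for $m\ge1$, and define
$$\beta_m=P_{\xi_m}\beta,\qquad \Sigma_m=P_{\xi_m}\Sigma P_{\xi_m}+Q_{\xi_m}\Sigma Q_{\xi_m}.$$
This pair satisfies (A1) and has envelope dimension at most $m\,\mathrm{rank}(\beta)$. For $m\ge1$, we have $\beta_m=\beta$.

**Theorem 2.** *Assume (A1), (A2), $r\ge n$ and $\|\beta\|\le\kappa$. Fix $m\ge0$, and allow $C$ to depend on $m$.*

*(a) The total variation distance between the laws of $Y^TY$ under $(\beta,\Sigma)$ and under $(\beta_m,\Sigma_m)$ is at most*
$$C\Big(\sqrt{n/r}+\frac{n^{m+1}}{r^{m+1/2}}\Big).$$

*(b) If $m\le u+1$ and $\sigma_{u+1}^2(\mathcal K_m)\ge C\,r^{m+1/2}/n^{m+1}$, the test rejects $H_u$ with probability at least $1-\alpha$.*

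**Remark 2:** Call a procedure *invariant* if orthogonal transformations of the responses leave its output unchanged. Such a procedure depends on $Y$ only through $Y^TY$. Examples are likelihood-based criteria, where defined, and cross-validation of equivariant estimators under Frobenius loss. For any other procedure, (a) applies after averaging over a uniformly random orientation of the responses.

## 3. Selection of u

Fix an integer $\bar u$, on which the constants may now depend, and test $H_0,\ldots,H_{\bar u}$, each at level $\alpha/(\bar u+1)$. Let $\hat u$ be one more than the largest rejected index, and let $\hat u=0$ if nothing is rejected. Write $u_0$ for the true envelope dimension. The following is immediate from Theorem 1.

**Corollary 1.** *In the setting of Theorem 1, $P(\hat u\le u_0)\ge1-\alpha$ throughout $\Theta_0$. If $(\beta,\Sigma)\in\Theta_d$, $d<u_0\le\bar u$, $\Delta_{u_0-1}\ge\delta$ and*
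$$n\ge C\delta^{-2}r^{1-\frac1{2(u_0-d)}},$$
*then $P(\hat u=u_0)\ge1-2\alpha$. For $\alpha<1/4$, no rule has both properties with a sample size of smaller order.*

Theorem 2 gives an exact answer when $n$ is a power of $r$ below one.

**Corollary 2.** *Assume (A1), (A2), $\|\beta\|\le\kappa$ and $\mathrm{rank}(\beta)=d\ge1$. Let $r\to\infty$ and $n\asymp r^a$, where $1/2<a<1$ and $1/(2-2a)$ is not an integer. Put $m=\lfloor1/(2-2a)\rfloor$.*

*(a) Every invariant rule $\tilde u$ with $P(\tilde u\le u_0)\ge1-\alpha$ throughout $\Theta_0$ satisfies $\limsup P(\tilde u>dm)\le\alpha$, whatever the value of $u_0$.*

*(b) If $\bar u\ge dm$ and $\sigma_{dm}(\mathcal K_{m-1})$ stays bounded away from zero, then $\liminf P(\hat u\ge dm)\ge1-\alpha$.*

Indeed, $n^{m+1}/r^{m+1/2}\to0$ and $r^{m-1/2}/n^m\to0$. So Theorem 2(a) applies with $m$, and Theorem 2(b) applies with $m-1$ and $u=dm-1$.

For example, when $n\asymp r^a$ with $1/2<a<3/4$, no invariant procedure can certify that the envelope dimension exceeds the rank, even if the envelope is all of $\mathbb R^r$. A selected dimension equal to the rank is then no evidence of envelope structure.

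**Remark 3:** These results assume Gaussian errors, fixed $p$ and $u$, and a known bound $\kappa$. The constants are not optimized, and a practical calibration of $C_1$ is not addressed here.

## Appendix

We first prove three lemmas. The first reduces testing to a bound on $\tau_u$.

**Lemma 1.** *Let $\hat K_a=K+N_a$, $a\in\{1,2\}$, be operators from a separable Hilbert space to $\mathbb C^r$, where $K$ is nonrandom and $N_1,N_2$ are independent copies of a centered operator $N$. Suppose that, for every nonrandom $F$,*
$$E(NN^*)\preceq\frac{C_0}{r}I,\qquad E|\langle F,N\rangle|^2\le\frac{C_0}r\|F\|_F^2. \tag{5}$$
*Then there is $C_1=C_1(C_0,u,\alpha)$ such that, with probability at least $1-\alpha/2$,*
$$\tfrac12\tau_u(K)-C_1r^{-1/2}\le T_u\le\tfrac32\tau_u(K)+C_1r^{-1/2}.$$

**Proof:** Let $P$ have rank at most $u$, and put $Q=I-P$. Then
$$|\langle N_1Q,N_2Q\rangle|\le|\langle N_1,N_2\rangle|+\sqrt u\,\|N_1^*N_2\|_F.$$
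By (5) and independence, $\langle N_1,N_2\rangle$ and $\|N_1^*N_2\|_F$ have second moments at most $C_0^2/r$.

Let $\Pi$ project onto the leading $u$ left singular vectors of $K$, and put $K'=(I-\Pi)K$. Then $\|K'\|_F^2=\tau_u(K)\le\|KQ\|_F^2$, and
$$|\langle KQ,N_aQ\rangle|\le\|KQ\|_F\|\Pi N_a\|_F+|\langle K',N_a\rangle|+\sqrt u\,\|K'^*N_a\|_F.$$
Here $E\|\Pi N_a\|_F^2\le C_0u/r$, while $\langle K',N_a\rangle$ and $\|K'^*N_a\|_F$ have second moments at most $C_0\tau_u(K)/r$.

None of these random variables depends on $P$. By Markov's inequality, with probability at least $1-\alpha/2$ and for all $P$ simultaneously,
$$\big|\mathrm{Re}\langle\hat K_1Q,\hat K_2Q\rangle-\|KQ\|_F^2\big|\le Cr^{-1/2}(1+\|KQ\|_F)\le\tfrac12\|KQ\|_F^2+C_1r^{-1/2}.$$
Since $\inf_P\|KQ\|_F^2=\tau_u(K)$, the result follows. □

The second lemma is deterministic. Its constant does not depend on $\|\beta\|$ or $\|\Sigma\|$, which is what permits arbitrary ratios $n/r$.

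**Lemma 2.** *Let $\Sigma$ be real symmetric, let $\beta$ be real, and let $0\le d\le u$. If $d\ge1$, assume $\sigma_d(\beta)\ge c_0>0$. Let $\omega:\mathbb R\to\mathbb C$ be continuously differentiable, with $|\omega(x)-x-\mathrm i/2|\le1/10$ and $|\omega'|\le2$. Let $D(x)$ be bounded, measurable and invertible, with*
$$\|D(x)^{-1}a\|\le C_0\big\{\|a\|+\|(\Sigma-\omega(x))^{-1}\beta a\|\big\},\qquad a\in\mathbb C^p. \tag{6}$$
*Then the operator $Kf=\int(\Sigma-\omega(x))^{-1}\beta D(x)f(x)\,dx$ satisfies*
$$\tau_u(K)\ge c\,\min\{\Delta_u(\beta,\Sigma),1\}^{2(u-d+1)},$$
*where $c$ depends only on $u,c_0,C_0$.*

**Proof:** Restricting to the envelope preserves $\tau_u(K)$ and does not decrease $\Delta_u$. We may therefore assume that the envelope is the whole space, of dimension greater than $u$.

*Step 1: a Riccati equation.* For Hermitian $W\succeq0$, put $F_W=\mathrm i\Sigma+I+W/2$. The map
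$$W\mapsto\int_0^\infty e^{-tF_W}\beta\beta^Te^{-tF_W^*}\,dt$$
is continuous and preserves the set $\{0\preceq W\preceq\|\beta\|^2I/2\}$. By Brouwer's theorem it has a fixed point, which satisfies
$$\mathrm i[\Sigma,W]+W^2+2W=\beta\beta^T. \tag{7}$$
If $Wv=0$, then (7) gives first $\beta^Tv=0$ and then $W\Sigma v=0$. So $\ker W$ is $\Sigma$-invariant and orthogonal to $\beta$, and hence $W\succ0$. Denote its eigenvalues by $w_1\ge w_2\ge\cdots$, and put $t_k=\sum_{j>k}w_j$ and $s_k=\min(t_k,1)$.

*Step 2: $\tau_u(K)\ge cs_u$.* Let $J=W^{-1}$ and $A=\Sigma+\mathrm i\beta\beta^TJ$. Multiplying (7) by $J$ on both sides gives
$$\mathrm i(JA-A^*J)=-I-2J-J\beta\beta^TJ.$$
For any $v$, let $v(t)=e^{\mathrm itA}v$. Differentiating $e^{2t}v(t)^*Jv(t)$, we obtain
$$\int_0^\infty e^{2t}\big\{\|v(t)\|^2+\|\beta^TJv(t)\|^2\big\}\,dt\le v^*Jv. \tag{8}$$
In particular, $A$ has no eigenvalue with imaginary part below 1. For $\mathrm{Im}\,\zeta<1$, we have $\int_0^\infty e^{-\mathrm i\zeta t}v(t)\,dt=\mathrm i(A-\zeta)^{-1}v$.

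On the strip $0<\mathrm{Im}\,\zeta<1$, define
$$a(\zeta)=\mathrm i\beta^TJ(A-\zeta)^{-1}v,\qquad g(\zeta)=(\Sigma-\zeta)^{-1}\beta a(\zeta)=(\Sigma-\zeta)^{-1}v-(A-\zeta)^{-1}v.$$
By (8) and Plancherel's theorem, the integral of $\|a\|^2+\|g\|^2$ along any horizontal line of height in $[1/4,3/4]$ is at most $Cv^*(J+I)v$. The function $\|a\|^2+\|g\|^2$ is subharmonic. Bounding its value at $\omega(x)$ by its mean on the surrounding disc of radius $1/10$, and integrating in $x$, gives
$$\int\big\{\|a(\omega(x))\|^2+\|g(\omega(x))\|^2\big\}\,dx\le Cv^*(J+I)v. \tag{9}$$

The curve $\omega$ separates the spectra of $\Sigma$ and $A$, and $g(\zeta)=O(|\zeta|^{-2})$. The residue theorem thus yields $\int g(\omega)\omega'\,dx=2\pi\mathrm iv$. Hence $v=Kf$ for $f=(2\pi\mathrm i)^{-1}\omega'D^{-1}a(\omega)$. By (6) and (9), $\|f\|^2\le Cv^*(J+I)v$.

As $v$ is arbitrary, $(KK^*)^{-1}\preceq C(J+I)$. Therefore $\sigma_j^2(K)\ge cw_j/(1+w_j)$, and summing over $j>u$ proves the claim.

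*Step 3: consecutive tails of $W$.* Put $\delta=\min(\Delta_u,1)$, $\theta_0=1$ and $\theta_k=\min(w_k,1)$ for $k\ge1$. We show that
$$s_k\ge c\delta^2\theta_k,\qquad 0\le k\le u. \tag{10}$$
We may assume $t_k\le\theta_k/2$. Let $e_j$ be orthonormal eigenvectors of $W$. The entries of (7) in this basis give
$$\|e_j^*\beta\|^2=w_j(w_j+2),\qquad |w_l-w_j|\,|e_j^*\Sigma e_l|\le\|e_j^*\beta\|\,\|e_l^*\beta\|\quad(j\ne l). \tag{11}$$
For $l\le k<j$, it follows that $|e_j^*\Sigma e_l|^2\le30w_j/\theta_k$. If $P$ projects onto $e_1,\ldots,e_k$ and $Q=I-P$, then
$$\|Q\beta\|_F^2+\|Q\Sigma P\|_F^2\le(3+30u)\,t_k/\theta_k.$$

The projection $P$ is complex, whereas (2) requires a real one. The real matrix $P+\bar P$ has its spectrum in $[0,2]$, with at most $k$ eigenvalues above 1. So $[1,2]$ contains an open interval of length $1/(k+1)$ free of eigenvalues. Let $P'$ be the spectral projection above this interval, and let $Q'=I-P'$. Then $P'$ is real and has rank at most $k$. Working in an eigenbasis of $P+\bar P$, we find
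$$\|Q'\beta\|_F\le(k+1)\|(2I-P-\bar P)\beta\|_F\le2(k+1)\|Q\beta\|_F,$$
$$\|Q'\Sigma P'\|_F\le(k+1)\|[\Sigma,P+\bar P]\|_F\le2\sqrt2(k+1)\|Q\Sigma P\|_F.$$
Thus $\Delta_u^2\le Ct_k/\theta_k$, which proves (10).

*Step 4: iteration.* For $1\le k\le u$, (10) gives $s_{k-1}\le\theta_k+s_k\le C\delta^{-2}s_k$. If $d=0$, we start from $s_0\ge c\delta^2$. If $d\ge1$, then (11) gives $\sum_{j\ge d}w_j(w_j+2)\ge\sigma_d^2(\beta)$, and we start from $s_{d-1}\ge c$. In both cases $s_u\ge c\delta^{2(u-d+1)}$, and Step 2 completes the proof. □

The third lemma supplies both lower bounds.

**Lemma 3.** *Fix $k\ge0$ and let $L\ge k+1$. Consider the $n\times n$ matrix*
$$M=M_0+\lambda_0\sum_{l=1}^Lz_lz_l^T+\sum_{i\in I}y_iy_i^T,$$
*where all summands are independent, $M_0\succeq0$, $z_l\sim N_n(0,I)$ and $y_i\sim N_n(\sqrt{w_i}\,b_i,\lambda_iI)$. Suppose that all variances lie in $[\kappa^{-1},\kappa]$. The following hold with $C=C(k,\kappa)$.*

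*(a) Let $|\lambda_i-\lambda_0|\le h$ for all $i$. Let $w_i,w_i'\ge0$ satisfy $\sum_i(w_i'-w_i)\lambda_i^jb_ib_i^T=0$ for $0\le j<k$, and put $s^2=\sum_i(w_i+w_i')\|b_i\|^2$. Replacing $w$ by $w'$ changes the law of $M$ in total variation by at most*
$$C(s^2+nh^2)L^{-1/2}(nh^2/L)^{k/2}.$$

*(b) Let $n\le L$, and let the last sum consist of one vector $y\sim N_n(0,\lambda I)$. Replacing $\lambda$ by $\lambda'\in[\kappa^{-1},\kappa]$ changes the law of $M$ by at most*
$$C|\lambda-\lambda'|\big\{(n/L)^{1/2}+nL^{-1/2}(n/L)^{k/2}\big\}.$$

**Proof:** For $T\succeq0$, let $\Phi(T)=Ee^{-\mathrm{tr}(TM)}$, $R_\lambda=(I+2\lambda T)^{-1}$ and $U_\lambda=TR_\lambda$. A vector $y\sim N_n(b,\lambda I)$ contributes the factor $\det(R_\lambda)^{1/2}e^{-b^TU_\lambda b}$ to $\Phi$. Under the tilted law with density $e^{-\mathrm{tr}(TM)}/\Phi(T)$, the summands remain independent and $y\sim N_n(R_\lambda b,\lambda R_\lambda)$.

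Suppose that, along a path of models indexed by $t$, a random variable $\Xi_t$ not depending on $T$ has tilted mean $\partial_t\log\Phi_t(T)$ for all $T$. Then $\partial_t\Phi_t(T)=E\{\Xi_te^{-\mathrm{tr}(TM)}\}$. Laplace transforms determine finite signed measures on the positive semidefinite cone. Hence the endpoint laws differ in total variation by at most $\frac12\int E|\Xi_t|\,dt$.

Put $V=R_{\lambda_0}-I$ and $\rho=\lambda/\lambda_0-1$. The resolvent identity gives
$$-2U_\lambda=\lambda_0^{-1}V+\rho V(-2U_\lambda)=\lambda^{-1}V(I+\rho R_\lambda). \tag{12}$$
Iterating the first equality, we have for every $q\ge0$
$$-2U_\lambda=\lambda_0^{-1}\sum_{j=1}^q\rho^{j-1}V^j+\rho^qV^q(-2U_\lambda). \tag{13}$$

Let $A_1,\ldots,A_{k+1}$ be averages of $z_lz_l^T-I$ over disjoint groups of size $L_1=\lfloor L/(k+1)\rfloor$. The product $A_1\cdots A_j$ has tilted mean $V^j$. Under the original law, for fixed $F$,
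$$E\{\mathrm{tr}(A_jF)\}^2\le2\|F\|_F^2/L_1,\qquad E\|A_jF\|_F^2=(n+1)\|F\|_F^2/L_1.$$
Consequently, for $F$ independent of the $z_l$,
$$E\{\mathrm{tr}(A_1\cdots A_jF)\}^2\le Cn^{j-1}L^{-j}E\|F\|_F^2. \tag{14}$$

For (a), take $w(t)=(1-t)w+tw'$ and $\dot w=w'-w$. Then $\partial_t\log\Phi_t=-\sum_i\dot w_ib_i^TU_{\lambda_i}b_i$. Apply (13) with $q=k$. The polynomial terms cancel by the moment conditions. By the last expression in (12), we may take
$$\Xi_t=\frac12\sum_{i:\dot w_i\ne0}\frac{\dot w_i\rho_i^k}{\lambda_i}\,b_i^TA_1\cdots A_{k+1}\Big(b_i+\frac{\rho_iy_i}{\sqrt{w_i(t)}}\Big),\qquad \rho_i=\frac{\lambda_i}{\lambda_0}-1.$$
Separate each $y_i$ into its mean and its centered part. The centered parts give mutually orthogonal terms, and $\dot w_i^2/w_i(t)\le(w_i+w_i')/\min(t,1-t)$. So (14) yields
$$E|\Xi_t|\le CL^{-1/2}(nh^2/L)^{k/2}\big\{s^2+hs\sqrt n\,\min(t,1-t)^{-1/2}\big\}.$$
Integration over $t\in(0,1)$ proves (a).

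For (b), we have $\partial_\lambda\log\Phi=-\mathrm{tr}\,U_\lambda$. The matrix $F=(yy^T/\lambda-I)/\lambda$ has tilted mean $-2U_\lambda$, and $E\|F\|_F^2\le Cn^2$. By (13) with $q=k+1$, we may take
$$\Xi_\lambda=\frac1{2\lambda_0}\sum_{j=1}^{k+1}\rho^{j-1}\mathrm{tr}(A_1\cdots A_j)+\frac{\rho^{k+1}}2\mathrm{tr}(A_1\cdots A_{k+1}F).$$
Now apply (14) and integrate over $\lambda$. □

**Proof of Theorem 1(a):** Note that $\sqrt{r/n}\le\eta\le C\sqrt{r/n}$. We condition on the first copy, and put $K=E\hat K$ and $N=\hat K-K$. We shall show that, on an event of probability at least $1-\alpha/2$ for the first copy:

(i) condition (5) holds;

(ii) $\mathrm{rank}(K)\le\dim\xi_\Sigma(\mathcal B)$;

(iii) if $(\beta,\Sigma)\in\Theta_d$ and $\Delta_u\ge\delta$, where $\delta\le1$, then
$$\tau_u(K)\ge c\min(\delta/\eta,1)^{2(u-d+1)}-C/r.$$

By Lemma 1, (i) and (ii) give the level. Under the stated condition on $n\delta^2$, with $C$ and $r_0$ large, (iii) gives $\tau_u(K)>4C_1r^{-1/2}$. Lemma 1 then gives the power.

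*Case $\eta\ge1$.* By Markov's inequality, we may work on the event $\|B_0-\beta\|\le C\eta$. There,
$$\|D^{-1}a\|\asymp\eta\|a\|+\|\beta a\|. \tag{15}$$
The blocks of $K$ are $\eta^{-j}\Sigma^j\beta D$ for $0\le j\le u+1$, which proves (ii).

By (15), each column of $BD$ has bounded mean and covariance at most $(C/r)I$. For fixed $x$, we have $\mathrm{Cov}(S_jx)\preceq2\kappa^2\|x\|^2I/\nu$. By induction on $j$ and the law of total covariance, every column of (3) has bounded mean and covariance at most $(C/r)I$. The number of columns is bounded, so (i) follows.

For (iii), let $\mathcal S_0$ be spanned by the left singular vectors of $\beta$ with singular values at least $\sqrt{r/n}$. Its dimension is at least $d$. By (15), each unit vector of $\mathcal S_0$ equals $\beta Df$ for some $f$ with $\|f\|\le C$. The same holds for $\eta^{-1}Q_{\mathcal S_0}\beta a$ whenever $\|a\|=1$.

Suppose that $\mathcal S_j\supseteq\mathcal S_0$ has dimension at most $u$, and that each of its unit vectors equals $Kf$, with $f$ supported on blocks $0,\ldots,j$ and $\|f\|\le C(\eta/\delta)^j$. Since $\Delta_u\ge\delta$, there is a vector
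$$x=\eta^{-1}Q_{\mathcal S_0}\beta a\quad\text{or}\quad x=\eta^{-1}\Sigma e,\qquad \|a\|=\|e\|=1,\ e\in\mathcal S_j,$$
such that $\|Q_{\mathcal S_j}x\|\ge c\delta/\eta$. Also $\|x\|\le\kappa$, and multiplication by $\eta^{-1}\Sigma$ shifts the blocks by one. Hence $\mathcal S_{j+1}=\mathcal S_j+\mathrm{span}(x)$ has the same representation property with $j+1$ in place of $j$.

After at most $u-d+1$ steps, the dimension exceeds $u$. Thus $\sigma_{u+1}(K)\ge c(\delta/\eta)^{u-d+1}$, which proves (iii).

*Case $\eta<1$.* Write $S=S_1$, $z=x+\mathrm i\eta$ and $G=(S-z)^{-1}$. Here $r<\nu$. The singular values of an $r\times\nu$ standard Gaussian matrix lie in $\sqrt\nu\pm(\sqrt r+t)$ with probability at least $1-2e^{-t^2/2}$ [6]. Therefore $(\|B-\beta\|+\|S-\Sigma\|)/\eta$ has bounded moments of every fixed order. We work on the event $\|B_0-\beta\|+\|S_0-\Sigma\|\le C\eta$.

For $|\omega-z|\le\eta/2$ and $v=(\Sigma-\omega)^{-1}\beta a$, we have
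$$GBa=v+G\{(B-\beta)a-(S-\Sigma+\omega-z)v\}. \tag{16}$$
Apply this identity to $(B_0,S_0)$, and again with the roles of $(B_0,S_0,z)$ and $(\beta,\Sigma,\omega)$ exchanged. Uniformly in $x$ and such $\omega$, we obtain
$$\|D(x)^{-1}a\|\asymp\|a\|+\|(\Sigma-\omega)^{-1}\beta a\|. \tag{17}$$
By (16) and (17), both $Z=\sup_x\|\hat V(x)\|$ and $\sup_x\|G\beta D(x)\|$ have bounded moments.

Let $f(B,S)$ have differential $\mathrm{tr}(F_1\,dB)+\mathrm{tr}(F_2\,dS)$. The Gaussian Poincaré inequality gives
$$\mathrm{Var}\,f\le\frac CnE\big\{\|F_1\|_F^2+\|S\|\,\|F_2\|_F^2\big\}. \tag{18}$$
We have $d\hat V=G(dB\,D-dS\,\hat V)$ and $\int GG^*dx=(\pi/\eta)I$. Applying (18) to the entries of $a^*\hat V(x)$, for a unit vector $a\in\mathbb C^r$, gives
$$a^*E(NN^*)a\le\frac C{n\eta}E\Big\{(1+\|S\|Z^2)\int\|G^*a\|^2dx\Big\}\le\frac C{n\eta^2}\le\frac Cr.$$

Next, represent a nonrandom operator $F$ by a kernel $F(x)$ as in (4), so that $\|F\|_F^2=\eta^{-1}\int\|F(x)\|_F^2\,dx$. For $f=\langle F,\hat K\rangle$,
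$$F_1=\eta^{-1}\int DF(x)^*G\,dx,\qquad F_2=-\eta^{-1}\int\hat VF(x)^*G\,dx.$$
For any matrix function $A(x)$, the Cauchy–Schwarz inequality on each eigenvector of $S$ shows that $\|\int AG\,dx\|_F^2\le(\pi/\eta)\int\|A\|_F^2\,dx$. Hence (18) gives $\mathrm{Var}\,f\le C\|F\|_F^2/r$, and (i) is proved.

Let $\xi$ be the envelope. Conjugation by $P_\xi-Q_\xi$ preserves the law of $S$, so $EG$ commutes with $P_\xi$. The kernel of $K$ is $(EG)\beta D$, and (ii) follows.

For (iii), put $g=\nu^{-1}\mathrm{tr}(SG)$, $\phi=1-Eg$ and $\omega=z/\phi$, regarded as functions of $z$. Since $E\,\mathrm{tr}\,S\le\kappa r$ and $E\,\mathrm{tr}\,S^2\le3\kappa^2r$, throughout $\mathrm{Im}\,z\ge\eta/2$ we have
$$\max\{|1-\phi|,\ |z(1-\phi)|\}\le\frac{7\kappa^2r}{\nu\eta}\le\frac\eta{20}.$$
Thus $|\omega-z|\le\eta/10$ there. By Cauchy's estimate, $|\omega'-1|\le1/5$ on the line $\mathrm{Im}\,z=\eta$.

Gaussian integration by parts gives $E(SG)=\Sigma E\{(1-g)G-\nu^{-1}GSG\}$. As $SG=I+zG$, this can be rearranged as
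$$(EG)\beta D=\phi^{-1}(\Sigma-\omega)^{-1}\Big[\beta D+\Sigma\,E\big\{(g-Eg+\nu^{-1}GS)\,G\beta D\big\}\Big]. \tag{19}$$
Now $dg=-\nu^{-1}z\,\mathrm{tr}(G^2dS)$ and $\|zG\|\le1+\|S\|/\eta$. By (18),
$$\mathrm{Var}\,g\le\frac{Cr}{n^3\eta^4}\le\frac C{n^2\eta^2}.$$
Also $\|\nu^{-1}GS\|\le\|S\|/(\nu\eta)$. So the second term in the square brackets of (19) has norm at most $C/(n\eta)$.

Let $K^\circ$ have kernel $\phi^{-1}(\Sigma-\omega)^{-1}\beta D$. Then
$$\|K-K^\circ\|_F^2\le\frac C{n^2\eta^3}\int\|(\Sigma-\omega)^{-1}\|_F^2\,dx\le\frac{Cr}{n^2\eta^4}\le\frac Cr.$$
Finally, divide $\beta,\Sigma,x,\omega$ by $2\eta$, and absorb $\phi^{-1}$ into $D$. By (17), Lemma 2 applies and gives $\tau_u(K^\circ)\ge c\min(\delta/\eta,1)^{2(u-d+1)}$. Since $\tau_u(K)\ge\tau_u(K^\circ)/2-\|K-K^\circ\|_F^2$, (iii) follows. □

**Proof of Theorem 1(b):** Let $v=u-d$, and let $h>0$ be small. Let $\Lambda$ be diagonal of order $r-d$, with entries $1+ih$ at the positions $i\in\{0,\ldots,2v\}$ and 1 elsewhere. Define $\gamma\in\mathbb R^{r-d}$ by $\gamma_i=h\binom{2v}{i}^{1/2}$ at the odd positions $i\le2v$ under the null, and at the even positions $i\le2v$ under the alternative. All its other entries are zero.

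If $d=0$, let $\Sigma=\Lambda$ and $\beta=(\gamma,0,\ldots,0)$, and let $x^T$ be the first row of $X$. If $d\ge1$, put $\theta=\max(1,\sqrt{r/n})$ and
$$\beta=\theta\begin{pmatrix}I_d&0\\0&0\end{pmatrix},\qquad \Sigma=\begin{pmatrix}I_d&e_1\gamma^T\\\gamma e_1^T&\Lambda+\gamma\gamma^T\end{pmatrix},$$
where $e_1$ is the first coordinate vector, and let $x^T$ be the first row of $\varepsilon$.

For small $h$, both pairs lie in $\Theta_d$. The first $d$ coordinates and the support of $\gamma$ span an invariant subspace containing $\mathcal B$. Its dimension is $u$ under the null and $u+1$ under the alternative.

To check the separation, put $\tilde\Sigma=(\Sigma-I)/h$. Put $\tilde\beta=\beta/h$ if $d=0$, and $\tilde\beta=\beta/\theta$ otherwise. Under the alternative, consider $\tilde{\mathcal K}=(\tilde\beta,\ldots,\tilde\Sigma^{u+1}\tilde\beta)$. Apart from zero rows, this matrix does not depend on $r$ or $n$. As $h\to0$ it converges to a matrix of rank $u+1$, by the Vandermonde determinant. So $\sigma_{u+1}(\tilde{\mathcal K})\ge c$.

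For any projection $P$ and $Q=I-P$,
$$\|Q\tilde\Sigma^{j+1}\tilde\beta\|\le\|\tilde\Sigma\|\,\|Q\tilde\Sigma^j\tilde\beta\|+\|Q\tilde\Sigma P\|\,\|\tilde\Sigma^j\tilde\beta\|.$$
By induction, $\sigma_{u+1}(\tilde{\mathcal K})\le C\Delta_u(\tilde\beta,\tilde\Sigma)$. Therefore $\Delta_u(\beta,\Sigma)\ge h\Delta_u(\tilde\beta,\tilde\Sigma)\ge c_2h$ for a constant $c_2>0$. We take $h=\delta/c_2$.

The first $d$ rows of $Y$ have the same law under both hypotheses. Given these rows, the others are independent $N_n(\gamma_ix,\Lambda_{ii}I)$ vectors. Moreover,
$$\sum_{i=0}^{2v}(-1)^i\binom{2v}i(1+ih)^j=0,\qquad 0\le j<2v.$$
Apply Lemma 3(a) conditionally, with $k=2v$, $\lambda_0=1$, $b_i=x$, weights $\gamma_i^2$ and $L=r-d-2v-1$. Since $E\|x\|^2\le\kappa n$, the two laws of $Y^TY$ differ in total variation by at most
$$C\,\frac{(nh^2)^{v+1}}{r^{v+1/2}}.$$
This is at most $\alpha$ under the assumed bound on $n\delta^2$.

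Let $O$ be an independent, uniformly distributed orthogonal matrix of order $r$. The conditional law of $OY$ given $Y$ depends only on $Y^TY$. So the two mixtures over $(O\beta,O\Sigma O^T)$ are also within $\alpha$ in total variation. Rotations preserve $\Theta_d$, the envelope dimension and $\Delta_u$. A test of level $\alpha$ therefore has average power at most $2\alpha$ over the rotated alternatives. □

**Proof of Theorem 2:** For (b), note that $r\ge n$ implies $\eta\ge1$, and (15) gives $\|D^{-1}\|\le C\eta$. Hence $\sigma_{u+1}(K)\ge c\eta^{-m-1}\sigma_{u+1}(\mathcal K_m)$, and Lemma 1 applies.

For (a), put $\epsilon=\sqrt{n/r}+n^{m+1}/r^{m+1/2}$. We may assume that $r\ge8n$ and that $r$ is large, since otherwise $\epsilon\ge c$. In an eigenbasis of $\Sigma$, the rows of $Y$ are independent $N_n(b_i,\lambda_iI)$ vectors, with
$$\sum_i\lambda_i^jb_ib_i^T=X^T\beta^T\Sigma^j\beta X,\qquad \sum_i\|b_i\|^2\le Cn.$$

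Any $r'\ge\lfloor r/2\rfloor$ such rows supply the central Wishart term needed in Lemma 3. To see this, write them as $Y'+\kappa^{-1/2}Z$, where $Z$ is standard Gaussian and independent of $Y'$. Given $Y'$, apply a rotation that makes its last $r'-n$ rows zero. The Gram matrix is unchanged, and the rotated $Z$ is still standard Gaussian and independent of $Y'$.

Thus, whenever at least $\lfloor r/2\rfloor$ rows are left untouched, Lemma 3 applies with $\lambda_0=\kappa^{-1}$, $L=\lceil r/4\rceil$, $h=\kappa$ and $k=2m$. We make four changes, each costing at most $C\epsilon$ in total variation.

First, treat the two halves of the rows in turn. Within each half, Carathéodory's theorem for cones gives nonnegative weights that preserve $\sum_i\lambda_i^jb_ib_i^T$ for $0\le j\le2m$, with at most $(2m+1)p^2$ weights nonzero. Rescale the means accordingly, using Lemma 3(a). Only a bounded number of rows now have nonzero means.

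Second, let $t=\dim\xi_m\le mp$, and let $g_1,\ldots,g_t$ be orthonormal eigenvectors of $\Sigma_m$ in $\xi_m$. Choose $t$ rows with mean zero, and change their variances to the corresponding eigenvalues by Lemma 3(b).

Third, give these $t$ rows the means $X^T\beta^Tg_i$, and set all other means to zero. We have $\Sigma_m^j\beta=\Sigma^j\beta\in\xi_m$ for $j<m$, and the two covariance matrices have the same compression to $\xi_m$. Hence $\beta^T\Sigma_m^j\beta=\beta^T\Sigma^j\beta$ for $j<2m$, and Lemma 3(a) applies.

Fourth, change the variances of the other $r-t$ rows, one at a time, to the eigenvalues of $\Sigma_m$ on $\xi_m^\perp$. Both the current and the target lists are spectra of compressions of $\Sigma$ of codimension $t$. Order all spectra increasingly. By interlacing, the $i$th entries of both lists lie in $[\lambda_i,\lambda_{i+t}]$. The variances therefore move by at most $t\kappa$ in total, and Lemma 3(b) bounds the total cost by $C\epsilon$.

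The rows are now those of the model $(\beta_m,\Sigma_m)$ in an eigenbasis of $\Sigma_m$. □

**Proof of Proposition 1:** Write the unbiased residual covariance matrix as $S=\Sigma^{1/2}S'\Sigma^{1/2}$, and put $J=\sqrt{n/r}\,(S'-I)$. By [6], $\|J\|=O_p(1)$, and so $\|S-S'\|=o_p(\sqrt{r/n})$. Since $r\to\infty$ and $r/n\to0$, the spectral distribution of $J$ converges to the semicircle law on $[-2,2]$ (Bai and Yin [2]).

Let $U$ be an orthonormal basis matrix for the column space of the least-squares estimator $\hat\beta$. Let $\Pi_\pm$ be the spectral projections of $J$ for the positive and negative half-lines. The eigenvectors of $J$ are uniformly distributed and independent of $U$. Hence, for $j=0,1,2$, the matrices $U^TJ^j\Pi_\pm U$ converge in probability to $I_p/2$, $\pm4I_p/(3\pi)$ and $I_p/2$, respectively.

Let $P$ project onto $\mathrm{span}(\Pi_+U,\Pi_-U)$, and let $Q=I-P$. Then
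$$\|QJP\|_F^2=\mathrm{tr}(PJ^2)-\|PJP\|_F^2\longrightarrow2p\Big(1-\frac{64}{9\pi^2}\Big)<0.56\,p$$
in probability. The range of $P$ contains $\mathrm{span}(\hat\beta)$ and has dimension at most $2p\le u$. So the pair consisting of $\hat\beta$ and $(1-p/n)(PSP+QSQ)$ satisfies $H_u$. The LRT statistic is therefore at most
$$n\{\log\det(PSP+QSQ)-\log\det S\}=\{1+o_p(1)\}\,n\|QSP\|_F^2\le\{0.56+o_p(1)\}\,pr.$$
The critical value is $\{1+o(1)\}pr$, which proves the proposition. □
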